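\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\CE{\mathcal{E}}
\newcommand\CN{\mathcal{N}}
\newcommand\Bz{\mathbf{z}}
\newcommand\Be{\mathbf{e}}
\newcommand\mom{\mathfrak{m}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The Sandpile Group of Random Bipartite Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orient the edges of the complete bipartite graph $K_{n,m}$ independently at random with a fixed bias. For a fixed prime $p$, a fixed $\alpha>1/p$ and $\alpha n\le m\le n$, we find the asymptotic distribution of the Sylow $p$-subgroup of the sandpile group. It is neither the Cohen--Lenstra distribution of random directed graphs nor the distribution of random undirected graphs. It is one of an explicit infinite family, selected by the power of $p$ dividing $\gcd(n,m)$. A second family occurs when $p=2$ and $n,m$ have the same positive $2$-adic valuation. In the same range, we show that any fixed joint law for the two opposite edges between a pair of vertices gives the Cohen--Lenstra distribution, provided it allows at least three of the four outcomes and different pairs are independent.
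\end{abstract}
\maketitle

\section{Introduction}

The Laplacian $M$ of a directed graph on a vertex set $V$ has one row $\sum_{v\to w}(\Be_v-\Be_w)$ for each vertex $v$. These rows lie in the lattice $\Z_0^V$ of integer vectors with sum zero, and the sandpile group is
\[
\Gamma=\Z_0^V/(\text{row span of }M).
\]
We write $\Gamma_p=\Gamma\otimes\Z_p$. This is the Sylow $p$-subgroup when $\Gamma$ is finite.

Two distributions dominate the study of $\Gamma_p$ for random graphs. For the directed Erd\H{o}s--R\'enyi graph, Koplewitz \cite{K1} proved convergence to the Cohen--Lenstra distribution
\begin{equation}\label{CL}
\P(\Gamma_p\simeq H)\longrightarrow\frac{1}{|H||\Aut H|}\prod_{i\ge2}(1-p^{-i}),
\end{equation}
and Nguyen and Wood \cite{NW} treated all primes at once. For the undirected graph, Wood \cite{W1} proved convergence to the distribution $P^{\rm Sym}$ of the cokernel of a large Haar random symmetric matrix over $\Z_p$, which was computed in \cite{CKLPW}.

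For bipartite graphs the ratio $\alpha\le1$ of the two parts matters. Koplewitz \cite{K2} found that the $p$-rank grows linearly when $\alpha<1/p$. For $\alpha>1/p$, Bhargava, DePascale and Koenig \cite{BDK} determined the distribution of the $p$-rank when all directed edges are independent. They conjectured that the two distributions above govern the directed and undirected bipartite models. Singhal proved this for the directed model \cite{S1}, and for the undirected model when $p$ is odd \cite{S2}. At $p=2$ the undirected model has different moments \cite{FKSW,S2}, which M\'esz\'aros \cite{Mes} had met in regular graphs of even degree.

In the directed model of \cite{BDK} the edges $i\to j$ and $j\to i$ are independent, and in the undirected model they occur together. We ask what happens for the other ways of coupling them. Let $V=V_1\sqcup V_2$ with $|V_1|=n$ and $|V_2|=m$. For $i\in V_1$ and $j\in V_2$, let $a_{ij}$ and $b_{ij}$ be the indicators of $i\to j$ and $j\to i$. The pairs $(a_{ij},b_{ij})$ are independent copies of a random element $(a,b)$ of $\{0,1\}^2$ whose law does not depend on $n$ or $m$. If neither $a$ nor $b$ is constant, there are three cases.
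\begin{itemize}
\item The \emph{undirected} case: $b=a$.
\item The \emph{generic} case: $(a,b)$ takes at least three values with positive probability.
\item The \emph{tournament} case: $b=1-a$, with $0<\P(a=1)<1$. The graph is then a random orientation of $K_{n,m}$.
\end{itemize}

A bipartite tournament has no edge whose reverse is present, so one might expect \eqref{CL}. Two observations suggest otherwise. First, put $A=(a_{ij})$ and let $\Delta_1,\Delta_2$ be the diagonal matrices of out-degrees. Negating the rows of $M$ indexed by $V_2$ gives
\[
\begin{pmatrix}\Delta_1&-A\\-A^T&-\Delta_2\end{pmatrix}+\begin{pmatrix}0&0\\ \mathbf 1\mathbf 1^T&0\end{pmatrix},
\]
a symmetric matrix plus a matrix of rank one. Second, the rows of this matrix always sum to $m\mathbf 1_{V_1}-n\mathbf 1_{V_2}$, so $\Gamma$ has a canonical element killed by
\[
D=\gcd(n,m).
\]

Both features survive in the limit. To describe it, put $t=1/p$ and
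\[
\kappa_p=(1+t)\prod_{i\ge0}(1-t^{2i+1}),\qquad
\beta(2j)=\frac{1+t-t^{2j+1}}{\prod_{i=1}^j(1-t^{2i})},\qquad
\beta(2j+1)=\frac{1+t}{\prod_{i=1}^j(1-t^{2i})}.
\]
For a finite abelian $p$-group $H=\bigoplus_{i\ge1}(\Z/p^i)^{\ell_i}$, let
\begin{equation}\label{mu}
\mu(H)=\frac{\kappa_p}{|H|^2\,|{\wedge^2H}|}\prod_{i\ge1}\beta(\ell_i),
\qquad
\nu_0(H)=\begin{cases}\mu(H)&p\text{ odd},\\ \frac23|H/2H|\,\mu(H)&p=2.\end{cases}
\end{equation}
For $y\in H$, write $|y|$ for its order and $H/y$ for $H/\langle y\rangle$, and set
\[
w(H,y)=\frac{|\Aut(H/y)|}{|y|\,|\Aut H|}\,\nu_0(H/y).
\]
For $g\ge1$ define
\begin{align}
\nu_g(H)&=(1-t)\sum_{|y|<p^g}w(H,y)+\sum_{|y|=p^g}w(H,y),\label{nug}\\
\nu_g^*(H)&=\sum_{k=0}^{g-1}2^{k-g}\nu_k(H)+\frac32\sum_{|y|=2^g,\ y\notin2H}w(H,y)\qquad(\text{for }p=2\text{ only}).\label{nustar}
\end{align}
We will see that $\mu$ is the law of a $P^{\rm Sym}$ group modulo a uniform element. Also, $\nu_g$ is the law of a uniformly random extension of a $\nu_0$ group by $\Z/p^k$, where $k$ is a geometric random variable capped at $g$.

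\begin{theorem}\label{main}
Fix a prime $p$ and $1/p<\alpha\le1$, and consider the tournament case with $\alpha n\le m\le n$. Let $g=v_p(D)$. Put $\nu_{n,m}=\nu_g^*$ if $p=2$ and $v_2(n)=v_2(m)\ge1$, and put $\nu_{n,m}=\nu_g$ otherwise. Then, as $n\to\infty$ and uniformly in $m$,
\[
\sum_H\big|\P(\Gamma_p\simeq H)-\nu_{n,m}(H)\big|\longrightarrow0.
\]
For a fixed finite set of primes larger than $1/\alpha$, the groups $\Gamma_p$ are asymptotically independent. The measures $\nu_g$ $(g\ge0)$ and $\nu_g^*$ $(g\ge1)$ are pairwise distinct probability measures, and none of them is $P^{\rm Sym}$ or \eqref{CL}.
\end{theorem}

In particular, for a random orientation of $K_{n,n}$ the group $\Gamma_p$ has no limiting distribution, and it has infinitely many subsequential limits. The $p$-rank, which is the statistic studied in \cite{BDK}, only detects whether $p$ divides $D$.

\begin{corollary}\label{rank}
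Under the hypotheses of Theorem~\ref{main}, for every $r\ge0$,
\[
\P(\dim_{\F_p}\Gamma/p\Gamma=r)=o(1)+\frac{\kappa_p\,t^{r(r+3)/2}}{\prod_{i=1}^r(1-t^i)}\times
\begin{cases}
1&p\text{ odd},\ p\nmid D,\\
1+p-t^{r-1}-t^{r+1}&p\text{ odd},\ p\mid D,\\
2^{r+1}/3&p=2,\ 2\nmid D,\\
2^{r+2}/3-1&p=2,\ 2\mid D.
\end{cases}
\]
\end{corollary}

For example, when $m=n$ is large, $\Gamma_3$ is trivial with probability about $0.852$ if $3\nmid n$ and about $0.568$ if $3\mid n$. Our second theorem shows that no other coupling produces a new distribution. For independent $a$ and $b$ it recovers \cite[Theorem 1.4]{S1}.

\begin{theorem}\label{generic}
Fix a prime $p$ and $1/p<\alpha\le1$. In the generic case, \eqref{CL} holds as $n\to\infty$, uniformly for $\alpha n\le m\le n$. For a fixed finite set of primes larger than $1/\alpha$, the groups $\Gamma_p$ are asymptotically independent.
\end{theorem}

The threshold $1/p$ cannot be lowered in either theorem, for the reason found in \cite{K2}. About $n/p$ of the rows indexed by $V_1$ are supported on $V_2$ modulo $p$, so the $p$-rank is at least $n/p-m-o(n)$ with high probability.

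The closest work on nearly symmetric matrices is that of Gorokhovsky \cite{Go}, on random matrices $X$ with $X-X^T$ prescribed. There the Cohen--Lenstra distribution is obtained when $X-X^T$ is far from zero. Small perturbations are shown to leave the symmetric class, but their limits are not determined. The signed Laplacian above has $X-X^T$ of rank two, along with dependent diagonal entries and large blocks of zeros. We also note that the first of the four rank distributions in Corollary~\ref{rank} appears in Malle's conjectures on class groups \cite{Mal}.

We use Wood's moment method and her Fourier expansion of the moments \cite{W1}. As in Singhal's papers \cite{S1,S2}, we first discard the graphs with too many degrees divisible by $p$. We then depart from the usual analysis by codes and depth. We treat the value of a homomorphism at a vertex and the Fourier variable at that vertex as a single variable. Each vertex of $V_1$ then contributes a quadratic Gauss sum, and one bound for these sums handles both cases and every prime.

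If $\alpha>1/2$ and $D$ is held fixed, Theorem~\ref{main} gives for tournaments
\[
\limsup_{n\to\infty}\P(\Gamma=0)\le\frac{2}{3\,\zeta(2)\zeta(3)\zeta(5)\zeta(7)\cdots}\prod_{p\mid D}\Big(1-\frac1p\Big).
\]
We conjecture that the probability converges to this bound. We do not prove this, since our estimates are for fixed primes.

\subsection{Notation}

All groups are abelian. We write $G[k]$ for the $k$-torsion of $G$, $\widehat G=\Hom(G,\Q/\Z)$ for the dual of a finite group, and $e(s)=e^{2\pi is}$. The annihilator of a subgroup $H$ of $G$ or of $\widehat G$ is $H^0$. The $G$-moment of a random group $X$ is $\E|\Sur(X,G)|$.

Let $\Sk(G)$ be the group of bilinear forms $\omega:G\times G\to\Q/\Z$ with $\omega(x,x')=-\omega(x',x)$. For such a form, $x\mapsto\omega(x,x)$ is a homomorphism to $\frac12\Z/\Z$. Hence $\omega$ has a unique expression
\begin{equation}\label{skew}
\omega(x,x')=\omega_0(x,x')+\tfrac12\eps(x)\eps(x'),\qquad \omega_0\text{ alternating},\quad\eps\in\Hom(G,\Z/2),
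\end{equation}
and $|\Sk(G)|=|{\wedge^2G}|\,|G/2G|$.

We put $\sigma=1$ if $v_2(n)=v_2(m)\ge1$, and $\sigma=0$ otherwise. Implied constants and positive constants $C$ never depend on $n$ or $m$.

\subsection{Structure of Paper}

Section~\ref{moments} computes the moments of $\Gamma$ on an event of high probability. Section~\ref{laws} constructs random groups with laws $\nu_g$ and $\nu_g^*$ and shows that they have the same moments. Section~\ref{final} deduces the theorems and the corollary.

\section{Moments of the sandpile group}\label{moments}

Throughout this section $\alpha n\le m\le n$, and $P$ is a nonempty finite set of primes larger than $1/\alpha$. Let $d_i=\sum_ja_{ij}$ be the out-degree of $i\in V_1$, and let $n_p$ be the number of $i\in V_1$ with $p\mid d_i$. Put $\gamma=\frac12\min_{p\in P}(\alpha-1/p)$. Let $\CE$ be the event that $n_p\le(\alpha-\gamma)n$ for every $p\in P$.

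\begin{proposition}[Moments]\label{prop:moments}
In the generic and tournament cases, $\P(\CE)=1-O(e^{-Cn})$, and for every finite abelian $P$-group $G$,
\[
\E\big[\,|\Sur(\Gamma,G)|\ \big|\ \CE\,\big]=\mom(G)+O(e^{-Cn}).
\]
Here $\mom(G)=1/|G|$ in the generic case, and in the tournament case
\begin{equation}\label{mom}
\mom(G)=\frac1{|G|}\,\#\big\{(y,\omega)\in G[D]\times\Sk(G):\ \omega(x,y)=\sigma\,\omega(x,x)\text{ for all }x\in G\big\}.
\end{equation}
\end{proposition}

We first write the number of homomorphisms as an exponential sum. Lemma~\ref{structure} describes the terms which will dominate, and Lemmas~\ref{gauss} and~\ref{error} bound the others.

Fix $G\ne0$ and a positive integer $h$ divisible by the exponent of $G$ and by every prime in $P$. Put $\Theta=\frac1h\Z/\Z$. For $(s,s')\in\Theta^2$ let
\[
\phi(s,s')=\E\,e(as+bs'),\qquad \CN=\{(s,s')\in\Theta^2:|\phi(s,s')|=1\}.
\]
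In the generic case $\CN=0$, because the differences of any three points of $\{0,1\}^2$ generate $\Z^2$. In the tournament case $\CN$ is the diagonal subgroup, and $\phi(s,s)=e(s)$. Fix $0<\rho<1$ with $|\phi|\le\rho$ outside $\CN$. In both cases $(\theta,0)\notin\CN$ for $\theta\neq0$, so
\begin{equation}\label{degree}
\P(d_i\equiv d\bmod h)=\frac1h\sum_{\theta\in\Theta}e(-\theta d)\,\phi(\theta,0)^m=\frac1h+O(\rho^m).
\end{equation}
The $d_i$ are independent and $\alpha-\gamma\ge1/p+\gamma$, so Hoeffding's inequality gives the claim about $\P(\CE)$.

On the group $\Omega=G\times\widehat G$ define
\[
Q(f,c)=c(f),\qquad B(x,z)=Q(x+z)-Q(x)-Q(z).
\]
The form $B$ is symmetric, bilinear and perfect. Thus the orthogonal complement of a subgroup $U\le\Omega$ satisfies $|U||U^\perp|=|G|^2$ and $U^{\perp\perp}=U$. For $x=(f,c)$ and $z=(f',c')$ put
\[
\psi(x,z)=\big(c(f-f'),\ c'(f-f')\big)\in\Theta^2.
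\]
The first coordinate of $\psi(x,z)$ minus the second is $Q(x-z)$.

The quotient of $\Z^V$ by the rows of $M$ is $\Gamma\oplus\Z$. Therefore $Z=|G||\Hom(\Gamma,G)|$ is the number of $(f_v)\in G^V$ such that
\[
\sum_ja_{ij}(f_i-f_j)=0\quad(i\in V_1),\qquad\sum_ib_{ij}(f_i-f_j)=0\quad(j\in V_2).
\]
Detect the equation at $v$ by averaging over $c_v\in\widehat G$, and put $z_j=(f_j,c_j)$ for $j\in V_2$. This gives
\[
Z=\frac1{|G|^m}\sum_{\Bz\in\Omega^{V_2}}\ \prod_{i\in V_1}\Big(\frac1{|G|}\sum_{x\in\Omega}e(\Phi_i(x))\Big),
\qquad
\Phi_i(x)=\sum_j(a_{ij},b_{ij})\cdot\psi(x,z_j).
\]
We condition on the residues of all the $d_i$ modulo $h$. These determine whether $\CE$ holds, and we assume that it does. The factors indexed by $i$ remain independent, so the conditional expectation of $Z$ is
\begin{equation}\label{expand}
\frac1{|G|^m}\sum_{\Bz}\prod_{i\in V_1}W(d_i,\Bz),\qquad
W(d,\Bz)=\frac1{|G|}\sum_{x\in\Omega}\E\big[e(\Phi_i(x))\ \big|\ d_i\equiv d\bmod h\big].
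\end{equation}
As in \eqref{degree},
\begin{equation}\label{theta}
\E\big[e(\Phi_i(x))\ \big|\ d_i\equiv d\bmod h\big]=\sum_{\theta\in\Theta}e(-\theta d)\prod_{j}\phi\big(\psi(x,z_j)+(\theta,0)\big)+O(\rho^m).
\end{equation}

Let $0<\delta<1/|\Omega|$ be a constant, to be chosen in Lemma~\ref{error}. Let $T(\Bz)$ be the set of elements of $\Omega$ which occur at least $\delta m$ times among the $z_j$. It is nonempty. For any nonempty $T\subseteq\Omega$ put
\[
S(T)=\{x\in\Omega:\text{ there is }\theta\in\Theta\text{ with }\psi(x,z)+(\theta,0)\in\CN\text{ for all }z\in T\}.
\]
By \eqref{theta}, the elements $x\notin S(T(\Bz))$ contribute $O(\rho^{\delta m})$ to $W(d,\Bz)$.

We also attach a subgroup $U(T)\le\Omega$ to $T$. In the tournament case it is generated by the differences of elements of $T$. In the generic case it is $H\times L$, where $H$ is generated by the differences of the first coordinates of elements of $T$, and $L$ is generated by their second coordinates. In both cases $T$ lies in a coset of $U(T)$. Call $T$ \emph{extremal} if it is this whole coset, $|U(T)|\ge|G|$, and $S(T)\neq\emptyset$.

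\begin{lemma}\label{structure}
The set $S(T)$ is empty or a coset of $U(T)^\perp$. The extremal sets are as follows.
\begin{enumerate}
\item In the generic case they are the sets $T=(f_0+H)\times H^0$ with $H\le G$ and $f_0\in G$. For these, $S(T)=T$.
\item In the tournament case they are the cosets of the distinct subgroups
\[
U_{H,\omega}=\{(f,c):f\in H,\ c|_H=\omega(f,\cdot)\},\qquad H\le G,\quad\omega\in\Sk(H).
\]
For these, $S(T)=T+(0,\chi)$, where $\chi\in\widehat G$ is any extension of the character $f\mapsto\omega(f,f)$ of $H$.
\end{enumerate}
If $T$ is extremal, then $|S(T)|=|T|=|G|$ and $\psi(x,z)\in\CN$ for all $x\in S(T)$ and $z\in T$. Moreover, for each $z\notin T$, at least half of the $x\in S(T)$ have $\psi(x,z)\notin\CN$.
\end{lemma}

\begin{proof}
Write $U=U(T)$ and $S=S(T)$.

In the generic case, $(f,c)\in S$ means that $c\in H^0$ and that $c'(f)=c'(f')$ for all $(f',c')\in T$. So $S$ is empty or a coset of $L^0\times H^0=U^\perp$. If $T=(f_0+H)\times L$ and $S\neq\emptyset$, the second condition forces $L\subseteq H^0$. Then $|U|\ge|G|$ forces $L=H^0$. Conversely, the sets in (1) are extremal, they have $S=T$, and $\psi$ vanishes on $S\times T$.

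Now let $z=(f',c')$ lie outside such a set. If $f'\notin f_0+H$, then $c(f-f')=c(f_0-f')$ is nonzero for at least half of the $c\in H^0$. Otherwise $c'\notin H^0$, and $c'(f-f')$ is nonzero for at least half of the $f\in f_0+H$.

In the tournament case, $x\in S$ means that $Q(x-z)$ is constant for $z\in T$. Fix $z_0\in T$. For all $x,z\in\Omega$,
\begin{equation}\label{polar}
Q(x-z)-Q(x-z_0)=Q(z-z_0)-B(x-z_0,z-z_0).
\end{equation}
So $x\in S$ if and only if $B(x-z_0,u)=Q(u)$ for all $u\in T-z_0$. Hence $S$ is empty or a coset of $U^\perp$.

If $T$ is extremal, this condition shows that $Q$ is additive on $U$. Thus $U\subseteq U^\perp$, and $|U|\ge|G|$ gives $U=U^\perp$. Let $H$ be the projection of $U$ to $G$. Then $(0,c)\in U$ exactly when $c\in H^0$. So setting $\omega(f,f')=c(f')$ for $(f,c)\in U$ and $f'\in H$ gives a well defined bilinear form on $H$. It is skew because $B$ vanishes on $U$, and $U=U_{H,\omega}$.

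Conversely, $U_{H,\omega}$ has order $|G|$ and equals its orthogonal complement. For $u=(f,c)\in U_{H,\omega}$ we have
\[
Q(u+(0,\chi))=c(f)+\chi(f)=2\omega(f,f)=0.
\]
Thus for any coset $T$ of $U_{H,\omega}$ we have $Q(x-z)=0$ whenever $x\in T+(0,\chi)$ and $z\in T$. It follows that $T$ is extremal, that $S=T+(0,\chi)$, and that $\psi(S\times T)\subseteq\CN$.

Finally, let $z\notin T$. Then $z-z_0\notin U^\perp$, so \eqref{polar} shows that $x\mapsto Q(x-z)$ is a nonconstant affine function on $S$. It therefore vanishes on at most half of $S$.
\end{proof}

\begin{lemma}\label{gauss}
Let $T=T(\Bz)$ and $U=U(T)$, and put $u_p=|U_p|/|G_p|$ for $p\in P$. If $S(T)\ne\emptyset$, then
\[
|W(d,\Bz)|\le\big(1+O(\rho^{\delta m})\big)\prod_{p\in P:\ u_p\ge1\text{ or }p\mid d}u_p^{-1}.
\]
\end{lemma}

\begin{proof}
Fix any outcome of the edges at $i$ with $d_i\equiv d\pmod h$. From its definition, $\Phi_i(x)$ is $dQ(x)$ plus an affine function of $x$. Hence $\Phi_i(x+u)-\Phi_i(x)$ is $B(x,du)$ plus a function of $u$ alone. Since $S(T)$ is a coset of $U^\perp$,
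\[
\Big|\sum_{x\in S(T)}e(\Phi_i(x))\Big|^2\le\sum_{u\in U^\perp}\Big|\sum_{x\in S(T)}e(B(x,du))\Big|=|U^\perp|\cdot\#\{u\in U^\perp:du\in U\}.
\]
The $p$-part of the right side is at most $|U_p^\perp|^2=|G_p|^2u_p^{-2}$. If $p\nmid d$, it is also at most $|U_p^\perp||U_p|=|G_p|^2$.

Take square roots, divide by $|G|$ and average over the edges. The elements outside $S(T)$ add $O(\rho^{\delta m})$. This error can be written multiplicatively, because the product in the statement is at least $1/|G|$.
\end{proof}

Suppose that $T=T(\Bz)$ is extremal and $x\in S(T)$. By Lemma~\ref{structure}, $\psi(x,z)+(\theta,0)\notin\CN$ for all $z\in T$ and $\theta\ne0$. So the terms with $\theta\ne0$ in \eqref{theta} are $O(\rho^{\delta m})$, and for every $d$,
\begin{equation}\label{extremal}
W(d,\Bz)=\frac1{|G|}\sum_{x\in S(T)}\prod_j\phi(\psi(x,z_j))+O(\rho^{\delta m}).
\end{equation}
Call $\Bz$ \emph{dominant} if $T(\Bz)$ is extremal and contains every $z_j$.

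\begin{lemma}\label{error}
If $\delta$ is small enough, the $\Bz$ which are not dominant contribute $O(e^{-Cn})$ to \eqref{expand}, uniformly over the residues for which $\CE$ holds.
\end{lemma}

\begin{proof}
The number of subsets of $\Omega$ is bounded, so we may fix $T=T(\Bz)$. Fewer than $|\Omega|\delta m$ of the $z_j$ lie outside $T$. Hence there are at most $e^{\eta m}|T|^m$ choices for $\Bz$, where $\eta\to0$ as $\delta\to0$. There are three cases.

If $S(T)$ is empty, every factor $W(d_i,\Bz)$ is $O(\rho^{\delta m})$. The contribution is then $O(e^{-Cn^2})$.

Suppose that $S(T)$ is nonempty and $T$ is not extremal. We have $|T|/|G|=(|T|/|U|)\prod_pu_p$. By Lemma~\ref{gauss}, the contribution is at most
\[
O(e^{\eta m})\Big(\frac{|T|}{|U|}\Big)^m\prod_{u_p\ge1}u_p^{\,m-n}\prod_{u_p<1}u_p^{\,m-n_p}.
\]
We have $m\le n$, and $m-n_p\ge\gamma n$ on $\CE$. So every factor after the first is at most $1$. Since $T$ is not extremal, either $|T|/|U|\le1-1/|\Omega|$ or some $u_p\le1/2$. The contribution is therefore at most
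\[
O(e^{\eta n})\max\big\{(1-1/|\Omega|)^{\alpha n},\,2^{-\gamma n}\big\}.
\]

Finally, suppose that $T$ is extremal and some $z_j\notin T$. By \eqref{extremal} and the last assertion of Lemma~\ref{structure}, $|W(d,\Bz)|\le(1+\rho)/2+O(\rho^{\delta m})$. As $|T|=|G|$, the contribution is $O\big(e^{\eta n}((1+\rho)/2)^n\big)$.

The constants $|\Omega|,\alpha,\gamma,\rho$ do not depend on $\delta$. So the last two bounds are exponentially small once $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $T$ be extremal. For $x=(f,c)\in S(T)$ and $z_j\in T$, we have $\psi(x,z_j)\in\CN$, and so $\phi(\psi(x,z_j))=e(c_j(f-f_j))$. The main term of \eqref{extremal} has modulus at most $1$, so multiplying $n$ copies of \eqref{extremal} gives an error $O(n\rho^{\delta m})$. Since $\delta<1/|T|$, all but an exponentially small proportion of the $|G|^m$ elements $\Bz\in T^{V_2}$ have $T(\Bz)=T$. We apply Lemma~\ref{error} and average over the residues of the degrees to get
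\begin{equation}\label{mainterm}
\E[Z\mid\CE]=\sum_{T\text{ extremal}}\E\,e\Big(\sum_{i,j}c_j(f_i-f_j)\Big)+O(e^{-Cn}).
\end{equation}
On the right the pairs $(f_v,c_v)$ are independent. They are uniform on $S(T)$ for $v\in V_1$ and uniform on $T$ for $v\in V_2$.

We claim that
\begin{equation}\label{hom}
\E\big[\,|\Hom(\Gamma,G)|\ \big|\ \CE\,\big]=\sum_{H\le G}\mom(H)+O(e^{-Cn}).
\end{equation}
Since $|\Hom(\Gamma,G)|=\sum_{H\le G}|\Sur(\Gamma,H)|$, the proposition follows from \eqref{hom} by induction on $|G|$. In the generic case every term of \eqref{mainterm} is $1$, and each $H$ gives $|G|/|H|$ extremal sets. This proves \eqref{hom} in that case.

In the tournament case, fix $H$ and $\omega$. Summing over the $|G|$ cosets of $U_{H,\omega}$ and dividing by $|G|$ is the same as taking $T=(f_0,c_0)+U_{H,\omega}$ with $(f_0,c_0)$ uniform in $\Omega$. Write $f_v=f_0+\bar f_v$ for $v\in V$, and $c_j=c_0+\bar c_j$ for $j\in V_2$. By Lemma~\ref{structure}, the $\bar f_v$ are independent and uniform in $H$, and $\bar c_j|_H=\omega(\bar f_j,\cdot)$. The sums $s=\sum_{i\in V_1}\bar f_i$ and $s'=\sum_{j\in V_2}\bar f_j$ are independent and uniform in $H$. Since $f\mapsto\omega(f,f)$ is additive,
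\[
\sum_{i,j}c_j(f_i-f_j)=c_0(ms-ns')+\omega(s',s)-n\,\omega(s',s').
\]
After averaging over $c_0$, the pair $(H,\omega)$ contributes
\begin{equation}\label{pair}
\E\big[\mathbf 1_{ms=ns'}\ e(\omega(s',s-ns'))\big]
\end{equation}
to the left side of \eqref{hom}.

Write $n=Dn'$ and $m=Dm'$, and choose integers $k,l$ with $km'+ln'=1$. Make the invertible substitution $s=n'x+ky$, $s'=m'x-ly$. Then $x$ and $y$ are independent and uniform in $H$, and $ms-ns'=Dy$. Using skewness and the fact that diagonal values of $\omega$ are killed by $2$, we get
\[
\omega(s',s-ns')=\omega(x,y)+m'n'(1+D)\,\omega(x,x)+l(k+n)\,\omega(y,y).
\]
The integer $m'n'(1+D)$ is odd exactly when $\sigma=1$. So the average over $x$ vanishes unless $\omega(x,y)=\sigma\omega(x,x)$ for all $x\in H$.

When this condition holds, the last term is zero as well. Indeed, if $\sigma=0$ then $\omega(y,y)=0$. If $\sigma=1$, then $n$ is even and $k+l$ is odd, so $l(k+n)$ is even. Thus \eqref{pair} is $1/|H|$ times the number of $y\in H[D]$ satisfying the condition. Summing over $\omega$ gives $\mom(H)$, and \eqref{hom} follows.
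\end{proof}

\section{The limiting distributions}\label{laws}

In this section $p$ is any prime, and $G,H,K$ are finite abelian $p$-groups. We define $\nu_\infty$ by \eqref{nug} with $g=\infty$, the second sum being empty. For $p=2$ and $1\le g<\infty$, put
\[
G[2^g]^*=G[2^{g-1}]\cup\big(G[2^g]\setminus2G\big).
\]

\begin{proposition}\label{prop:laws}
The measures $\nu_g$ $(0\le g\le\infty)$ and $\nu_g^*$ $(1\le g<\infty)$ are probability measures. Their $G$-moments are, respectively,
\begin{equation}\label{lawmoments}
\frac1{|G|}\sum_{y\in G[p^g]}|\Sk(G/y)|\qquad\text{and}\qquad\frac1{|G|}\sum_{y\in G[2^g]^*}|\Sk(G/y)|.
\end{equation}
Both are at most $2|{\wedge^2G}|$. The $G$-moment of $\nu_{n,m}$ is the number $\mom(G)$ in \eqref{mom}.
\end{proposition}

We begin with $g=0$, and then obtain the other measures by cyclic extensions. Write $(t)_r=\prod_{i=1}^r(1-t^i)$.

\begin{lemma}\label{base}
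The quotient of a $P^{\rm Sym}$ group by a uniform element has law $\mu$. Its $G$-moment is $|{\wedge^2G}|/|G|$, and it has rank $r$ with probability $\kappa_p\,t^{r(r+3)/2}/(t)_r$. The measure $\nu_0$ is a probability measure with $G$-moment $|\Sk(G)|/|G|$.
\end{lemma}

\begin{proof}
Let $X$ be a Haar random symmetric $d\times d$ matrix over $\Z_p$. By \cite[Theorems 2 and 11]{CKLPW}, the law of its cokernel converges as $d\to\infty$ to the probability measure $P^{\rm Sym}$, whose $G$-moment is $|{\wedge^2G}|$. A surjection onto $G$ kills a uniform element with probability $1/|G|$. This gives the moments of the quotient. Its law is the limit of the law of
\[
K_d=\Z_p^d/(\text{rows of }X,\ v),
\]
where $v$ is an independent Haar random row vector.

By MacWilliams' count of symmetric matrices of given rank \cite{Mac}, the reduction of $X$ modulo $p$ has corank $k\le d$ with probability
\[
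s(d,k)=\frac{t^{k(k+1)/2}\,(t)_d}{(t)_k\prod_{i=1}^{\lfloor(d-k)/2\rfloor}(1-t^{2i})}.
\]
Put $s(d,d+1)=0$. Condition on $X$ modulo $p$, of corank $k$. After a change of basis and a Schur complement, $X$ is congruent to the direct sum of an invertible matrix and $pX'$, where $X'$ is Haar symmetric of size $k$. Hence $K_d\simeq\Z_p^k/(\text{rows of }pX',\ v')$, with $v'$ an independent Haar vector.

With probability $t^k$, the vector $v'$ is divisible by $p$. Then $K_d$ has rank $k$, and $pK_d$ is distributed as $K_k$. Otherwise a change of basis, which preserves the law of $X'$, makes $v'$ the last basis vector. We may then delete this relation and the last column of $X'$. What remains of $X'$ is a Haar symmetric matrix of size $k-1$ and an independent Haar row. So $K_d$ has rank $k-1$, and $pK_d$ is distributed as $K_{k-1}$.

It follows that the ranks of $K_d,pK_d,p^2K_d,\dots$ are the successive steps of a Markov chain started at $d$, with transition probabilities
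\[
\tau(d,r)=s(d,r)\,t^r+s(d,r+1)(1-t^{r+1})=t^{r(r+3)/2}\,\frac{(t)_d}{(t)_r}\,\beta(d-r)\qquad(0\le r\le d).
\]
As $d\to\infty$ we have $(t)_d\,\beta(d-r)\to\kappa_p$, which gives the rank distribution. Now let $r_i=\rank(p^{i-1}H)$. Then $r_i-r_{i+1}=\ell_i$ and $\prod_ip^{r_i(r_i+3)/2}=|H|^2|{\wedge^2H}|$. The factors $(t)_{r_i}$ cancel in the product $\tau(d,r_1)\tau(r_1,r_2)\cdots$, so this product tends to $\mu(H)$.

For odd $p$ the last assertion is now proved. Let $p=2$. Given a surjection $K\to G$, a homomorphism $K\to\Z/2$ either factors through $G$ or combines with it to give a surjection onto $G\times\Z/2$. So
\[
|K/2K|\,|\Sur(K,G)|=|G/2G|\,|\Sur(K,G)|+|\Sur(K,G\times\Z/2)|.
\]
We have $|{\wedge^2(G\times\Z/2)}|=|\Sk(G)|$. Hence the $\mu$-average of the right side is $\frac32|\Sk(G)|/|G|$. This gives the moments of $\nu_0$, and the case $G=0$ shows that its mass is $1$.
\end{proof}

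Present $K$ over $\Z_p$ by generators $\Be_1,\dots,\Be_N$ and the rows of a square matrix $R$. Let $k\ge0$, and let $\xi$ be uniform in $(\Z/p^k)^N$. Define $E_k(K)$ by generators $\Be_0,\Be_1,\dots,\Be_N$ and relations
\[
p^k\Be_0=0,\qquad\sum_{j=1}^NR_{ij}\Be_j=\xi_i\Be_0\quad(1\le i\le N).
\]
This is the extension of $K$ by $\Z/p^k$ with a uniformly random extension class. For $p=2$ and $k\ge1$, define $E_k'(K)$ in the same way with $2\xi$ in place of $\xi$. Both groups have order $p^k|K|$.

\begin{lemma}\label{ext}
For fixed $K$ and $G$,
\begin{align*}
\E|\Sur(E_k(K),G)|&=\sum_{y\in G[p^k]}|\Sur(K,G/y)|,\\
\E|\Sur(E_k'(K),G)|&=\sum_{y\in G[2^k]}|\Sur(K,G/2y)|+\sum_{y\in G[2^k]\setminus2G}|\Hom(G/y,\Z/2)|\,|\Sur(K,G/y)|.
\end{align*}
\end{lemma}

\begin{proof}
Let $y\in G[p^k]$ be the image of $\Be_0$. Put $y'=y$ for $E_k$ and $y'=2y$ for $E_k'$. The images $F\in G^N$ of the other generators must satisfy $RF=\xi y'$. This has probability $|y'|^{-N}$ if $F$ induces a homomorphism $K\to G/y'$, and probability $0$ otherwise. Each such homomorphism comes from $|y'|^N$ choices of $F$. So the contribution of $y$ is the number of homomorphisms $K\to G/y'$ whose image, together with $y$, generates $G/y'$.

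If $y'=y$, or if $p=2$ and $y\in2G$, these homomorphisms are exactly the surjections. In the remaining case $y$ generates a direct summand of order $2$ in $G/2y$. The image is then either all of $G/2y$ or a complement to this summand. There are $|\Hom(G/y,\Z/2)|$ complements, each isomorphic to $G/y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laws}]
Let $K$ have law $\nu_0$. Let $k$ be an independent integer with $0\le k\le g$ and $\P(k\ge j)=t^j$ for integers $0\le j\le g$. By Lemmas~\ref{base} and~\ref{ext}, the $G$-moment of $E_k(K)$ is
\[
\sum_{y\in G[p^g]}\frac1{|y|}\cdot\frac{|\Sk(G/y)|}{|G/y|},
\]
which is the first expression in \eqref{lawmoments}.

To find the law of $E_k(K)$, fix $k$ and $K$, and let $|H|=p^k|K|$. Every surjection $E_k(K)\to H$ is an isomorphism, so Lemma~\ref{ext} gives
\[
|\Aut H|\ \P(E_k(K)\simeq H)=|\Aut K|\cdot\#\{y\in H:|y|=p^k,\ H/y\simeq K\}.
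\]
Averaging over $k$ and $K$ gives \eqref{nug}.

Next let $p=2$ and $1\le g<\infty$. Let $\lambda_g$ be the law of $E_g'(K)$ when $K$ has law $\mu$. If $G=H$ has order $2^g|K|$, then the first sum in the second formula of Lemma~\ref{ext} vanishes, because $|H/2y|>|K|$. The argument just given, together with $|K/2K|\mu(K)=\frac32\nu_0(K)$, shows that
\[
\lambda_g(H)=\frac32\cdot2^g\sum_{|y|=2^g,\ y\notin2H}w(H,y).
\]
Hence
\begin{equation}\label{mixture}
\nu_g^*=\sum_{k=0}^{g-1}2^{k-g}\nu_k+2^{-g}\lambda_g,
\end{equation}
which is a probability measure.

Doubling maps $G[2^g]$ onto $2G\cap G[2^{g-1}]$, with fibres of size $|G/2G|$. For $y\in2G$ we have $|G/2G|\,|{\wedge^2(G/y)}|=|\Sk(G/y)|$. So for any function $u$ on $G$,
\begin{equation}\label{doubling}
\sum_{y\in G[2^g]}u(2y)\,|{\wedge^2(G/2y)}|+\sum_{y\in G[2^g]\setminus2G}u(y)\,|\Sk(G/y)|=\sum_{y\in G[2^g]^*}u(y)\,|\Sk(G/y)|.
\end{equation}
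By Lemmas~\ref{base} and~\ref{ext}, the $G$-moment of $\lambda_g$ is the left side of \eqref{doubling} with $u(y)=|y|/|G|$. Now take moments in \eqref{mixture}. Only elements $y\in G[2^g]^*$ occur. If such a $y$ has order $2^l$, the coefficient of $|\Sk(G/y)|/|G|$ is
\[
\sum_{k=l}^{g-1}2^{k-g}+2^{l-g}=1.
\]
This proves the second formula in \eqref{lawmoments}.

We now compare with \eqref{mom}, taking $g=v_p(D)$. If $p$ is odd or $\sigma=0$, the condition in \eqref{mom} says that $\omega$ descends to $G/y$. This gives the first expression in \eqref{lawmoments}. If $p=2$ and $\sigma=1$, write $\omega$ as in \eqref{skew}. The condition becomes
\[
\omega_0(x,y)=\tfrac12(1+\eps(y))\,\eps(x)\qquad\text{for all }x.
\]
Solutions with $\eps(y)=1$ exist only when $y\notin2G$, and then there are $|\Hom(G/y,\Z/2)|\,|{\wedge^2(G/y)}|=|\Sk(G/y)|$ of them. In a solution with $\eps(y)=0$, the map $\eps$ is determined by $\omega_0$, which may be any alternating form with $\omega_0(\cdot,2y)=0$. There are $|{\wedge^2(G/2y)}|$ such forms. So \eqref{doubling} with $u=1/|G|$ shows that $\mom(G)$ is the second expression in \eqref{lawmoments}.

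The upper bound is clear for odd $p$. Let $p=2$. If $y\notin2G$, then $G/2y\simeq G/y\times\Z/2$, so $|\Sk(G/y)|=|{\wedge^2(G/2y)}|\le|{\wedge^2G}|$. The elements $y\in2G$ form a proportion $1/|G/2G|$ of $G$, and each has $|\Sk(G/y)|\le|G/2G|\,|{\wedge^2G}|$. So each of the two kinds of element contributes at most $|{\wedge^2G}|$.
\end{proof}

\section{Proofs of Theorems~\ref{main} and~\ref{generic}}\label{final}

We use Wood's theorem \cite[Theorem 8.3]{W1} in the form stated in \cite[Theorem 2.5]{W3}.

\begin{theorem}[Wood]\label{wood}
Let $P$ be a finite set of primes, and let $Y,X_1,X_2,\dots$ be random finite abelian $P$-groups. Suppose that the $G$-moment of $Y$ is $O(|{\wedge^2G}|)$, and that the $G$-moment of $X_n$ converges to it for every finite abelian $P$-group $G$. Then $\P(X_n\simeq H)\to\P(Y\simeq H)$ for every $H$.
\end{theorem}

The limit is a probability measure on a countable set, so the convergence also holds in total variation.

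\begin{proof}[Proof of Theorem~\ref{main}]
Let $P$ be a finite set of primes larger than $1/\alpha$. Let $Y_{n,m}$ be a product of independent groups, one for each $p\in P$, with the laws $\nu_{n,m}$. We show that the total variation distance between $\prod_{p\in P}\Gamma_p$ and $Y_{n,m}$ tends to zero.

By passing to subsequences, it is enough to treat a sequence of pairs $(n,m)$ along which $\sigma$ is constant and each $v_p(D)$ is either constant or tends to infinity. Define $Y$ like $Y_{n,m}$, but with the law $\nu_\infty$ at the primes where $v_p(D)\to\infty$.

Formula \eqref{mom} is multiplicative over the Sylow subgroups of $G$. By Proposition~\ref{prop:laws}, the $G$-moment of $Y_{n,m}$ is therefore $\mom(G)$. For a fixed $p$-group and large $g$, both sums in \eqref{lawmoments} run over the whole group. So $\mom(G)$ is eventually equal to the $G$-moment of $Y$, which is at most $2|{\wedge^2G}|$. Theorem~\ref{wood} shows that $Y_{n,m}$ converges to $Y$.

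Let $N$ be the product of the primes in $P$, and let $X_n$ be the finite group $\Gamma/N^n\Gamma$ conditioned on $\CE$. For fixed $G$ and large $n$, every homomorphism $\Gamma\to G$ factors through $\Gamma/N^n\Gamma$. So $X_n$ also converges to $Y$, by Proposition~\ref{prop:moments} and Theorem~\ref{wood}. If $N^{n-1}H=0$, then $\Gamma/N^n\Gamma\simeq H$ is equivalent to $\prod_{p\in P}\Gamma_p\simeq H$. Since $\P(\CE)\to1$, the group $\prod_{p\in P}\Gamma_p$ converges to $Y$. This proves both the convergence and the independence.

It remains to distinguish the measures. Evaluate \eqref{lawmoments} at $G=\Z/p^k$ with $k\ge1$. For odd $p$, the moment of $\nu_g$ is $p^{\min(g,k)-k}$. For $p=2$, the moments of $\nu_g$ and $\nu_g^*$ are both $3/2$ when $k\le g$. When $k>g$ they are $2^{g+1-k}$ and $2^{g-k}$ respectively. These sequences are pairwise distinct. They tend to $0$ as $k\to\infty$, whereas the corresponding moments of $P^{\rm Sym}$ are all $1$.

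Finally, the term $y=0$ shows that each of our measures has $G$-moment at least $|{\wedge^2G}|/|G|$. The distribution \eqref{CL} has $G$-moment $1/|G|$ by \cite[Lemma 3.2]{W2}, and this is smaller when $G$ is not cyclic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Let $Y$ be a product of independent groups with the laws \eqref{CL}, one for each $p\in P$. Its $G$-moment is $1/|G|$, which is $\mom(G)$ in the generic case. The argument with $X_n$ above applies without change along any sequence of pairs $(n,m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rank}]
Let $\pi(r)$ be the probability of rank $r$ under $\nu_0$, and put $\pi(-1)=0$. Lemma~\ref{base} and \eqref{mu} give the two cases with $p\nmid D$.

Suppose that $K$ has rank $r$ and $k\ge1$. Then $E_k(K)$ has rank $r+1$ if $\xi$ lies in the column space of $R$ modulo $p$, which has probability $t^r$. Otherwise it has rank $r$. For $g\ge1$ we have $\P(k\ge1)=t$, so the probability of rank $r$ under $\nu_g$ is
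\[
\pi(r)(1-t^{r+1})+\pi(r-1)\,t^r.
\]
The second term equals $p(1-t^r)\pi(r)$ for odd $p$, and $(1-t^r)\pi(r)$ for $p=2$. This gives the other two cases for $\nu_g$.

If $2G=0$ and $g\ge1$, then $G[2^g]^*=G[2^g]=G$. So $H/2H$ has the same moments whether $H$ has law $\nu_g$ or $\nu_g^*$. By Theorem~\ref{wood}, the two measures have the same rank distribution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDK} A. Bhargava, J. DePascale and J. Koenig, \emph{The rank of the sandpile group of random directed bipartite graphs}, arXiv:2106.06352.

\bibitem{CKLPW} J. Clancy, N. Kaplan, T. Leake, S. Payne and M. M. Wood, \emph{On a Cohen--Lenstra heuristic for Jacobians of random graphs}, J. Algebraic Combin. 42 (2015); arXiv:1402.5129.

\bibitem{FKSW} J. Fulman, N. Kaplan, D. Singhal and S. O. Warnaar, \emph{Sandpile groups of random bipartite graphs and families of distributions with the same moments}, arXiv:2607.08607.

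\bibitem{Go} E. Gorokhovsky, \emph{Nearly-symmetric matrices in the Cohen--Lenstra universality class}, arXiv:2603.01432.

\bibitem{K1} S. Koplewitz, \emph{Sandpile groups and the coeulerian property for random directed graphs}, arXiv:1611.06444.

\bibitem{K2} S. Koplewitz, \emph{Sandpile groups of random bipartite graphs}, arXiv:1705.07519.

\bibitem{Mac} J. MacWilliams, \emph{Orthogonal matrices over finite fields}, Amer. Math. Monthly 76 (1969), 152--164.

\bibitem{Mal} G. Malle, \emph{On the distribution of class groups of number fields}, Experiment. Math. 19 (2010).

\bibitem{Mes} A. M\'esz\'aros, \emph{The distribution of sandpile groups of random regular graphs}, Trans. Amer. Math. Soc. 373 (2020).

\bibitem{NW} H. H. Nguyen and M. M. Wood, \emph{Random integral matrices: universality of surjectivity and the cokernel}, Invent. Math. 228 (2022); arXiv:1806.00596.

\bibitem{S1} D. Singhal, \emph{Distribution of sandpile groups of random directed bipartite graphs}, arXiv:2606.10214.

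\bibitem{S2} D. Singhal, \emph{Distribution of sandpile groups of random bipartite graphs}, arXiv:2607.10056.

\bibitem{W1} M. M. Wood, \emph{The distribution of sandpile groups of random graphs}, J. Amer. Math. Soc. 30 (2017).

\bibitem{W2} M. M. Wood, \emph{Random integral matrices and the Cohen--Lenstra heuristics}, Amer. J. Math. 141 (2019).

\bibitem{W3} M. M. Wood, \emph{Probability theory for random groups arising in number theory}, Proceedings of the ICM 2022; arXiv:2301.09687.

\end{thebibliography}

\end{document}
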